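# When Does Undersampling Erase Causal Structure?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Danks and Plis (2013) showed that the loop lengths of a dynamic causal graph decide *whether* its undersampled versions converge. We determine how precisely they decide *when*. For every convergent graph on $n$ variables, the undersampling rate at which convergence occurs exceeds the Frobenius number of the loop lengths by only $O(n(\log n/\log\log n)^2)$. This order is optimal: there are graphs with identical loop lengths whose convergence times differ by that order. The error terms in earlier bounds of this kind can reach order $n^{3/2}$ or $n^2$. We also give a bound with explicit constants, which contains the self-loop bound of Danks and Plis as a special case.

**Keywords:** Causal learning, undersampling, exponent of a digraph, Frobenius number

## 1. Undersampling, Feedback Loops, and Convergence

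A dynamical system that is measured too slowly can appear to have causal connections quite different from its real ones. Danks and Plis (2013) identified the limit of this distortion. As measurement slows, the apparent graph converges exactly when the loop lengths in each feedback component have greatest common divisor 1. Each such component then turns into a *superclique*, in which every possible edge is present. The rate at which this happens matters for learning, since it marks the loss of all internal structure and caps the range of rates that a search must consider (Plis et al., 2015; Abavisani et al., 2023).

Danks and Plis bounded this rate for components with a self-loop. For the directed edges of a general component on $n$ nodes, the worst case is $(n-1)^2+1$ (Wielandt, 1950); Nowak and Charron-Bost (2014) survey refinements. Estimates for an *individual* graph start from the Frobenius number $F$ of its loop lengths, which is a lower bound, and add a transit term. For Dulmage and Mendelsohn (1964), this term is the time needed to touch a loop of every length. For Plis et al. (2015, Theorem 3.1), it includes the time needed to touch every loop. These can have order $n^{3/2}$ and $n^2$, respectively.[^1] One can instead use a subfamily of the loops, as in the refinements of Fomichev (2016, 2019), but then the Frobenius term can grow. We know of no earlier general bound that stays within $n^{1+o(1)}$ of $F$.

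This paper finds the exact order of the worst-case gap between the convergence time and $F$. After fixing notation (Section 2), we state matching upper and lower bounds (Section 3), and then describe what they imply about an unknown causal structure (Section 4). All proofs are in the Appendix.

[^1]: Take a path on $k^2$ nodes whose last node has $k$ children, each with an edge back to the first node. Attach a private loop of length $i$ to the $i$th child. There are $O(k^2)$ nodes, and touching every length takes at least $(k-1)k^2$ steps. With $k^2$ children carrying self-loops instead, touching every loop takes order $k^4$ steps.

## 2. Representing Undersampled Structures

We use the compressed graphs of Danks and Plis (2013). The structure at the causal timescale is a directed graph $\mathcal G^1$, possibly with self-loops, in which $X\to Y$ means that $X^{t-1}$ directly causes $Y^t$. A *sequence* is a directed walk, so nodes may repeat. It is *closed* if it ends where it starts. A *simple loop* is a directed cycle with no repeated node. A *balanced trek* of length $k$ between distinct nodes $X,Y$ is a pair of length-$k$ sequences from a common source to $X$ and to $Y$.

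For $u\ge1$, the graph $\mathcal G^u$ observed at undersampling rate $u$ has

- $X\to Y$ iff $\mathcal G^1$ has a sequence of length $u$ from $X$ to $Y$;
- $X\leftrightarrow Y$ iff $\mathcal G^1$ has a balanced trek of length less than $u$ between them.

A set of nodes is a *superclique* if it carries all possible directed edges, including self-loops, and all possible bidirected edges.

The directed edges are given by powers of a Boolean matrix, and the bidirected edges only accumulate. Hence $(\mathcal G^u)_{u\ge1}$ is eventually periodic. Let $T=T(\mathcal G^1)\ge1$ be the first rate from which it is periodic. If the graphs converge, then $T$ is the rate at which they reach their limit.

Call a strongly connected component (SCC) *cyclic* if it contains a loop. For a cyclic SCC $\mathbf S$ of $\mathcal G^1$, let $\mathcal L_{\mathbf S}$ be the set of its simple loop lengths, let $d_{\mathbf S}=\gcd(\mathcal L_{\mathbf S})$, and let $\Gamma_{\mathbf S}$ be the set of nonnegative integer combinations of $\mathcal L_{\mathbf S}$. The *Frobenius number* $F_{\mathbf S}$ is the largest multiple of $d_{\mathbf S}$ outside $\Gamma_{\mathbf S}$. It equals $-d_{\mathbf S}$ if no positive multiple is missing. Let $F$ be the maximum of the $F_{\mathbf S}$, or $-1$ if there are no loops. Finally, put

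$$\psi(n)=n\left(\frac{\log n}{\log\log n}\right)^2\qquad(n\ge3),$$

where logarithms are natural unless a base is shown.

## 3. "Forward" Inference: The Time to Convergence

Our main result locates the convergence time of the whole mixed graph, including the edges between SCCs. It also locates the onset of oscillation in a single SCC whose gcd exceeds 1.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\mathcal G^1$ have at most $n$ nodes, where $n\ge3$. If (i) every cyclic SCC has $d_{\mathbf S}=1$, or (ii) $\mathcal G^1$ is strongly connected, then*

$$F<T\le F+C\psi(n).$$

By Theorem 2 of Danks and Plis (2013), case (i) consists of exactly the convergent graphs. The inequality $F<T$ is classical, and the upper bound is the new part. It shows that $T=(1+o(1))F$ whenever $T$ grows faster than $\psi(n)$. Some hypothesis like (i) or (ii) is necessary.[^2]

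The difficulty in the proof is a circularity. An integer above $F$ can be written using only a few distinct loop lengths, but a sequence must make detours to reach those loops. The detours change the length that remains to be represented, which may call for different loops and so for different detours. We break the circle by fixing in advance a small reserve of closed sequences that can absorb the length of whichever detours are needed.

The resulting error term cannot be improved, even if $F$ is replaced by another function of $n$ and the loop lengths.

**Theorem 2** *There is $c>0$ such that, for all sufficiently large $n$, there are strongly connected graphs $\mathcal G^1,\mathcal H^1$ on $n$ nodes with the same set of simple loop lengths, of gcd 1, for which*

$$T(\mathcal G^1)\ge F+c\,\psi(n)\qquad\text{and}\qquad T(\mathcal H^1)\le F+2n.$$

Thus the maximum of $T-F$ over convergent $n$-node graphs is $\Theta(\psi(n))$. The lower bound comes from a missing directed edge, so the same conclusion holds for the exponent of a primitive matrix.

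For a slightly larger logarithmic factor, we can make the constants explicit and replace $n$ by distances. For $Q\in\mathbf S$, let $len_{Q\to}$ be the largest distance from $Q$ to a node of $\mathbf S$, and $len_{\to Q}$ the largest distance from a node of $\mathbf S$ to $Q$.

**Theorem 3** *Let $d_{\mathbf S}=1$, let $Q\in\mathbf S$ lie on a simple loop of length $g$, and let $h=\lfloor\log_2g\rfloor$. Then $\mathbf S$ is a superclique in $\mathcal G^u$ whenever*

$$u\ge F_{\mathbf S}+1+(2h^2+h+1)(len_{Q\to}+len_{\to Q}).$$

If $Q$ has a self-loop, we can take $g=1$, so that $h=0$ and $F_{\mathbf S}=-1$. The bound becomes $len_{Q\to}+len_{\to Q}$, which is the bound in Theorem 5 of Danks and Plis (2013).

Theorem 1 also turns any bound on Frobenius numbers into a bound on convergence. For example, results of Dixmier (1990) and Chen et al. (2026) show how a variety of loop lengths speeds it up.

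**Corollary 4** *If $\mathcal G^1$ is strongly connected, has $n\ge3$ nodes, and has $r\ge2$ distinct simple loop lengths with gcd 1, then $T\le n^2/(r-1)+C\psi(n)$. For $r=o(n^2/\psi(n))$, the maximum of $T$ over such graphs is $(1+o(1))\,n^2/(r-1)$.*

Paying for one detour per loop length would give an error of $O(rn)$, and so would yield this asymptotic only for $r=o(\sqrt n)$.

[^2]: Two disjoint loops of lengths $a\ge2$ and $a+1$ have $T=1$. Adding an edge $X\to Y$ from one to the other changes no SCC or loop. But now $X\to Y$ is in $\mathcal G^u$ iff $u-1$ is a nonnegative integer combination of $a$ and $a+1$, so $T>a^2-a$.

## 4. Implications for Causal Search

Suppose that we observe $\mathcal G^u$ and that every cyclic SCC of $\mathcal G^1$ has gcd 1. The two graphs then have the same SCCs (Danks and Plis, 2013, Theorem 3). Checking whether an observed SCC is a superclique constrains its hidden loops, whichever answer we get.

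**Corollary 5** *Let $\mathcal G^1$ have $n\ge3$ nodes and satisfy (i), and let $\mathbf S$ be an SCC with at least two nodes. If $\mathbf S$ is a superclique in $\mathcal G^u$, then $F_{\mathbf S}<u$. Otherwise,*

$$F_{\mathbf S}>u-C\psi(n)\qquad\text{and}\qquad(|\mathcal L_{\mathbf S}|-1)(u-C\psi(n))<n^2.$$

Internal structure can therefore survive heavy undersampling only in a component with few distinct loop lengths and a large Frobenius number. When $u$ is unknown, the same inequalities convert background knowledge about feedback delays into bounds on $u$.

## 5. Conclusion

The gcd of the loop lengths decides whether undersampled graphs converge, and their Frobenius number gives the time of convergence up to $O(\psi(n))$. The remaining uncertainty depends on how the loops are attached to one another, so no further analysis of their lengths can reduce its order. We have not determined the optimal constant in Theorem 1, or the best dependence on $g$ in Theorem 3.

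## Supplementary Information: Appendix A. Proofs of theorems

Throughout, $\mathbb N$ includes 0. We use the following facts without further comment.

**Observation.** A closed sequence through a node of $\mathbf S$ stays in $\mathbf S$ and decomposes into simple loops, so its length is in $\Gamma_{\mathbf S}$. Closed sequences at the same node can be concatenated. A closed sequence can be inserted any number of times into a sequence that it meets.

The first two lemmas are standard. Lemma 6 uses the exchange argument of Eisenbrand and Shmonin (2006), and Lemma 7 is randomized rounding (Raghavan and Thompson, 1987).

**Lemma 6** *If $g\in\mathcal L_{\mathbf S}$, then every $N\in\Gamma_{\mathbf S}$ can be written as $x_gg+\sum_{a\in J}x_aa$, with coefficients in $\mathbb N$, $J\subseteq\mathcal L_{\mathbf S}\setminus\{g\}$, and $|J|\le\log_2g$.*

**Proof** Choose a representation with $x_g$ as large as possible and, subject to that, $J$ as small as possible. If $2^{|J|}>g$, then two distinct subsets of $J$ have congruent sums modulo $g$. Removing their intersection gives disjoint sets $J_1\ne\emptyset$ and $J_2$ with congruent sums $\sigma_1\ge\sigma_2$. Let $\mu=\min_{a\in J_1}x_a>0$. Subtract $\mu$ from the coefficients on $J_1$, add $\mu$ to those on $J_2$, and add $\mu(\sigma_1-\sigma_2)/g$ to $x_g$. Either $x_g$ grows, or it is unchanged and $J$ shrinks. Both contradict our choice. ■

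**Lemma 7** *Given at most $s$ vectors $b_i\in\mathbb R^p$ with $\|b_i\|_\infty\le R$, and reals $\theta_i$, there are $\hat\theta_i\in\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$ with $\|\sum_i(\theta_i-\hat\theta_i)b_i\|_\infty\le R\sqrt{s\log(2p)}$.*

**Proof** Round independently so that $\mathbb E\hat\theta_i=\theta_i$. Each coordinate is a sum of at most $s$ independent centered terms, each confined to an interval of length $R$. By Hoeffding's inequality, its absolute value exceeds $D$ with probability at most $2e^{-2D^2/(sR^2)}$. For $D=R\sqrt{s\log(2p)}$, these $p$ probabilities sum to at most $1/(2p)<1$. ■

The next lemma is the core of the upper bound. Setting aside a reserve is in the spirit of the absorbing method (Rödl et al., 2006). We build it from maximal dissociated sets (see Tao and Vu, 2006) and a basis of maximal determinant (as in Awerbuch and Kleinberg, 2004).

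**Lemma 8** *There is an absolute constant $C_0$ with the following property. If $\mathbf S$ is cyclic, $Q\in\mathbf S$, and $n\ge\max(3,|\mathbf S|)$, then there is $\rho\in\Gamma_{\mathbf S}$ with $\rho\le C_0\psi(n)$ such that every member of $\rho+\Gamma_{\mathbf S}$ is the length of a closed sequence at $Q$.*

**Proof** Let $A$ be the set of lengths in $[1,2n]$ of closed sequences in $\mathbf S$, so that $\mathcal L_{\mathbf S}\subseteq A\subseteq\Gamma_{\mathbf S}$. For each $a\in A$, fix a closed sequence of length $a$. Fix also a *detour* for $a$: a closed sequence at $Q$ that meets it and has length $t(a)\in A$. If the fixed sequence contains $Q$, it can serve as its own detour. Otherwise, use shortest paths from $Q$ to one of its nodes and back.

For $x\in\mathbb R^A$, put $\varphi(x)=\sum_ax_aa$. For $X\subseteq A$, regard $\mathbb R^X$ as a coordinate subspace of $\mathbb R^A$, and write $\mathbf 1_X$ for the indicator vector of $X$.

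*Step 1: Two systems of coordinates.* For an integer $r\ge2$, call $X\subseteq A$ *$r$-free* if no nonzero $z\in\mathbb Z^X$ with $\|z\|_\infty<r$ has $\varphi(z)=0$. In that case $\varphi$ is injective on $\{0,\dots,r-1\}^X$. Hence $r^{|X|}\le r(2n)^2$, that is,

$$|X|\le1+2\log(2n)/\log r.$$

Put $\lambda=\log n$ and $R=\lceil\lambda^{1/3}\rceil\ge2$. Choose a maximal $R$-free set $B$, and extend it to a maximal 2-free set $I$. Then

$$1\le m:=|B|=O(\lambda/\log\lambda),\qquad|I|=O(\lambda).$$

By maximality of $B$, each $a\in A\setminus B$ satisfies an integer relation $q_aa=\sum_{b\in B}z_bb$ with $1\le q_a<R$ and $|z_b|<R$. Set $v_a=z/q_a\in\mathbb R^B$. For $a\in B$, set $q_a=1$ and $v_a=\mathbf 1_{\{a\}}$. Likewise, maximality of $I$ gives $w_a\in\{-1,0,1\}^I$ with $\varphi(w_a)=a$ for each $a\in A$.

Define linear maps $Vx=\sum_ax_av_a$ and $Wx=\sum_ax_aw_a$. Then

$$\varphi(Vx)=\varphi(Wx)=\varphi(x).\tag{1}$$

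Moreover, $q_av_a$ and $q_aw_a$ are integer vectors with entries of absolute value at most $R$.

*Step 2: The reserve.* The vectors $v_a$ span $\mathbb R^B$. Choose an $m$-element set $E\subseteq A$ maximizing $|\det(v_b:b\in E)|$. By Cramer's rule, every $v_a$ is a combination of $(v_b)_{b\in E}$ with coefficients in $[-1,1]$. Put

$$s=1+\lfloor\log_2n\rfloor+3m,\qquad D=R\sqrt{s\log(4|I|)},\qquad K=\lceil3D\rceil,$$

and define

$$\rho=\sum_{a\in E\cup I}t(a)+m\,\varphi(\mathbf 1_E)+K\varphi(\mathbf 1_I)\in\Gamma_{\mathbf S}.$$

As $n\to\infty$, we have $K|I|=O(\lambda^{11/6}\sqrt{\log\lambda})=o(\lambda^2/\log^2\lambda)$. All of these estimates depend only on $n$. Therefore, for an absolute constant $C_0$,

$$\rho\le2n\,(m+|I|+m^2+K|I|)\le C_0\psi(n).$$

*Step 3: A fractional solution.* Let $N\in\Gamma_{\mathbf S}$. By Lemma 6, $N=\varphi(x)$ for some $x\in\mathbb N^A$ with at most $1+\lfloor\log_2n\rfloor$ nonzero entries. By Carathéodory's theorem, a nonnegative combination of vectors in $\mathbb R^m$ is a nonnegative combination of at most $m$ of them. So there is a real vector $y\ge0$ with $Vy=Vx$ whose support $J$ has size at most $m$.

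The vector $\tau=\sum_{a\in J}\mathbf 1_{\{t(a)\}}$ records the detours for $J$. Since $V\tau$ is a sum of at most $m$ of the $v_a$, there is $\gamma\in\mathbb R^E$ with $V\gamma=V\tau$ and $\|\gamma\|_\infty\le m$. Put

$$\xi=x-\tau,\qquad\eta=y-\gamma.$$

Then $\xi$ is an integer vector, $V\xi=V\eta$, and

$$\varphi(\xi)=N-\sum_{a\in J}t(a).\tag{2}$$

The vector $\eta$ is supported on $J\cup E$ and satisfies $\eta\ge-m\mathbf 1_E$. The union of the supports of $\xi$ and $\eta$ has size at most $s$.

*Step 4: Rounding without changing the length.* Apply Lemma 7 to the nonzero entries of $\eta$ and the corresponding vectors $v_a$. We obtain an integer vector $\hat\eta$, supported on $J\cup E$, with

$$\hat\eta\ge-m\mathbf 1_E,\qquad\|V(\eta-\hat\eta)\|_\infty\le D.$$

The integer vector $\delta=\xi-\hat\eta$ has at most $s$ nonzero entries, and $\|V\delta\|_\infty\le D$.

Apply Lemma 7 again, now to the nonzero numbers $\delta_a/q_a$ and the vectors $(q_av_a,q_aw_a)$, which have $m+|I|\le2|I|$ coordinates. This gives integers $h_a$, with $h_a=0$ where $\delta_a=0$, such that the integer vector $\epsilon$ with entries $\epsilon_a=\delta_a-q_ah_a$ satisfies

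$$\|V\epsilon\|_\infty\le D,\qquad\|W\epsilon\|_\infty\le D.$$

Set

$$z=V(\delta-\epsilon)+W\epsilon.$$

Both summands are integer vectors, because $V(\delta-\epsilon)=\sum_ah_aq_av_a$. Thus $z\in\mathbb Z^I$ and $\|z\|_\infty\le3D\le K$. By (1), $\varphi(z)=\varphi(\delta)$, and so

$$\varphi(\hat\eta+z)=\varphi(\xi).\tag{3}$$

*Step 5: The closed sequence.* The vector $\zeta=(\hat\eta+m\mathbf 1_E)+(z+K\mathbf 1_I)$ lies in $\mathbb N^A$ and is supported on $J\cup E\cup I$. Concatenate the detours for all $a\in J$, followed by the detours for all $a\in E\cup I$. For each $a$ in the support of $\zeta$, insert $\zeta_a$ copies of the fixed sequence of length $a$. By (2) and (3), the resulting closed sequence at $Q$ has length

$$\sum_{a\in J}t(a)+\sum_{a\in E\cup I}t(a)+\varphi(\zeta)=N+\rho.\qquad■$$

**Theorem 1** *If $\mathcal G^1$ has at most $n$ nodes, $n\ge3$, and (i) or (ii) holds, then $F<T\le F+C\psi(n)$.*

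**Proof** In each cyclic SCC, fix a node $Q$ and its $\rho$ from Lemma 8. Every multiple of $d_{\mathbf S}$ greater than $F_{\mathbf S}+\rho$ is then the length of a closed sequence at $Q$.

For the lower bound, suppose that $F_{\mathbf S}\ge T$, and let $\pi$ be a period of $(\mathcal G^u)_{u\ge T}$. The node $Q$ has no self-loop at rate $F_{\mathbf S}$, so it has none at any rate $F_{\mathbf S}+j\pi d_{\mathbf S}$ with $j\in\mathbb N$. For large $j$, this contradicts the previous paragraph.

(i) Put $u_1=F+\lfloor C_0\psi(n)\rfloor+2n\ge n$. A sequence from $X$ to $Y$ of length at least $n$ repeats a node, so it meets a cyclic SCC. There are then paths of length less than $n$ from $X$ to that SCC's node $Q$, and from $Q$ to $Y$. Inserting closed sequences at $Q$ gives sequences from $X$ to $Y$ of every length $u\ge u_1$. Hence the directed edges are constant from rate $u_1$ on.

Applying this to both arms, we can replace any balanced trek of length at least $n$ by one of length $u_1$. So every bidirected edge that ever appears is present at rate $u_1+1$, and $T\le u_1+1$.

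(ii) We may assume that the graph has a loop. Let $d\le n$ be its gcd, and put $u_1=F+\rho+2n\ge n$. All sequences from $X$ to $Y$ have congruent lengths modulo $d$, as one sees by appending a fixed return path. Passing through $Q$ realizes every length $u\ge u_1$ in that residue class. Hence the directed edges have period $d$ from rate $u_1$ on. Any balanced trek can be replaced by one with the same source and a length in $[u_1,u_1+d-1]$. So $T\le u_1+d$.

In both cases $T\le F+C_0\psi(n)+3n$. Since $n\le\psi(n)$, we can take $C=C_0+3$. ■

**Theorem 2** *For all large $n$, there are strongly connected $n$-node graphs with the same simple loop lengths, of gcd 1, such that $T(\mathcal G^1)\ge F+c\,\psi(n)$ and $T(\mathcal H^1)\le F+2n$.*

**Proof** We start from products of all but one of a list of primes, a classical family in the Frobenius problem (see Ramírez Alfonsín, 2005). We then add loops that lower the Frobenius number, but place them where the detours cancel the gain.

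*Step 1: Parameters.* Let $k=\lfloor\log n/(11\log\log n)\rfloor$. For real $\beta\ge k^4$, let $q_1,\dots,q_k$ be the $k$ largest primes at most $\beta$, and $p_1,\dots,p_k$ the $k$ largest primes at most $k^2\beta$. For large $k$, the prime number theorem gives more than $k$ primes in $[x/2,x]$ whenever $x\ge k^4$. Hence

$$\beta/2\le q_i\le\beta,\qquad k^2\beta/2\le p_j\le k^2\beta,$$

and the $2k$ primes are distinct. Let $P$ be their product.

At $\beta=k^4$, we have $P\le k^{10k}\le n^{10/11}$. As $\beta$ increases, $P$ grows without bound. At each jump, each list replaces at most one prime, by another at most twice as large, so $P$ grows by a factor of at most 4. We may therefore fix $\beta$ so that

$$k^2n/24\le P\le k^2n/6.$$

Put $e_i=P/q_i$, $f_j=P/p_j$, and $q=\max_iq_i$. Then

$$4\le f_j\le e_i/2,\qquad e_i\le2P/k^4,\qquad qf_j\le2P/k^2.\tag{4}$$

The loop lengths will be

$$\mathcal L=\{e_i,\ f_j,\ qf_j,\ e_i-f_j\ :\ 1\le i,j\le k\}.$$

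They are all at least 4, and the $e_i$ and $f_j$ already have gcd 1. Let $\Gamma$ be the set of their nonnegative integer combinations, with Frobenius number $F$.

*Step 2: The graph $\mathcal G^1$.* Take a path $Q=X_0\to X_1\to\dots\to X_\ell$, where $\ell=\max_j(qf_j)-2$. For each pair $(i,j)$, add a node $Y_{ij}$ with edges

$$X_{qf_j-2}\to Y_{ij}\to Q.$$

Attach to $Y_{ij}$ a private loop of length $e_i-f_j$, meaning that its other nodes are new. Attach to $Q$ private loops of each length $e_i$ and $f_j$. By (4), the number of nodes so far is at most

$$2P/k^2+(k^2+2k)\,2P/k^4\le6P/k^2\le n.$$

Add nodes $Z$ with $Q\to Z\to X_2$ until there are exactly $n$. The graph is strongly connected. Every simple loop other than the private ones passes through $Q$ and exactly one $Y_{ij}$, and has length $qf_j$. So the set of simple loop lengths is $\mathcal L$.

*Step 3: $F<(2k-5/4)P$.* Let $N\ge(2k-5/4)P$ be an integer. Modulo each of the $2k$ primes, exactly one of the numbers $e_i,f_j$ is nonzero. We can therefore write

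$$N=wP-\sum_ia_ie_i-\sum_jb_jf_j$$

with integers $w$, $1\le a_i\le q_i$ and $1\le b_j\le p_j$. Necessarily $w\ge2k-1$. If $w\ge2k$, then

$$N=(w-2k)P+\sum_i(q_i-a_i)e_i+\sum_j(p_j-b_j)f_j\in\Gamma.$$

If $w=2k-1$, then $\sum_ia_ie_i+\sum_jb_jf_j\le P/4$. Thus $\sum_ia_i\le\beta/4$ and $\sum_jb_j\le k^2\beta/4$, so some $j$ satisfies

$$b_j\le k\beta/4\le\sum_i(q_i-a_i).$$

For this $j$, write

$$N=\sum_i(q_i-a_i)e_i-b_jf_j+\sum_{l\ne j}(p_l-b_l)f_l.$$

There are enough copies of the $e_i$ to pair one with each copy of $-f_j$. Since $e_i-f_j\in\mathcal L$, we again have $N\in\Gamma$.

*Step 4: A missing length.* We claim that no closed sequence at $Q$ has length

$$N_0=(2k-1)P-\sum_ie_i-\sum_jf_j.$$

Suppose that one does. Let it use the edge $Y_{ij}\to Q$ exactly $t_{ij}$ times and the private loop at $Y_{ij}$ exactly $x_{ij}$ times. Collecting terms gives $N_0=\sum_iz_ie_i+\sum_jy_jf_j$ for integers

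$$z_i\ge\sum_jx_{ij},\qquad y_j\ge\sum_i(qt_{ij}-x_{ij}).$$

Put $w_{ij}=\lfloor x_{ij}/q\rfloor$. If $x_{ij}>0$, then $t_{ij}\ge1$. Hence $qt_{ij}-x_{ij}\ge-qw_{ij}$ in all cases. Since $q_i\le q\le p_j$, it follows that

$$z_i\ge q_i\sum_jw_{ij},\qquad y_j\ge-p_j\sum_iw_{ij}.\tag{5}$$

By the definition of $N_0$,

$$\sum_i(z_i+1)e_i+\sum_j(y_j+1)f_j=(2k-1)P.$$

Reducing modulo each prime shows that the $2k$ numbers $(z_i+1)/q_i$ and $(y_j+1)/p_j$ are integers. Dividing by $P$ shows that their sum is $2k-1$. But (5) and integrality give

$$\frac{z_i+1}{q_i}\ge1+\sum_jw_{ij},\qquad\frac{y_j+1}{p_j}\ge1-\sum_iw_{ij},$$

so their sum is at least $2k$. This contradiction proves the claim.

Thus $Q$ has no self-loop at rate $N_0$, though by Lemma 8 it has one at all large rates. By (4) and Step 3, for $k\ge4$,

$$T(\mathcal G^1)-F>N_0-F>\left(\frac14-\frac4{k^3}\right)P\ge\frac P8\ge\frac{k^2n}{192}.$$

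This is at least $c\,\psi(n)$ for an absolute constant $c>0$.

*Step 5: The graph $\mathcal H^1$.* Take a path $X_0\to X_1\to\cdots$ on $\max\mathcal L\le n$ nodes, and add $X_{a-1}\to X_0$ for each $a\in\mathcal L$. Pad to $n$ nodes as in Step 2. This graph is strongly connected, its set of simple loop lengths is $\mathcal L$, and every loop contains $X_0$. So every integer greater than $F$ is the length of a closed sequence at $X_0$. Routing through $X_0$ supplies all directed edges and all required treks at every rate $u\ge F+2n$. ■

**Theorem 3** *If $d_{\mathbf S}=1$, $Q\in\mathbf S$ lies on a simple loop of length $g$, and $h=\lfloor\log_2g\rfloor$, then $\mathbf S$ is a superclique for all $u\ge F_{\mathbf S}+1+(2h^2+h+1)M$, where $M=len_{Q\to}+len_{\to Q}$.*

**Proof** The case $|\mathbf S|=1$ is immediate, so assume $|\mathbf S|\ge2$. We first show that every integer $N>F_{\mathbf S}+(2h^2+h)M$ is the length of a closed sequence at $Q$.

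For each $a\in\mathcal L_{\mathbf S}$, choose a closed sequence at $Q$ of length $t(a)\in[0,M]$ that meets a simple loop of length $a$. Let $I$ be a maximal set of values $t(a)$ whose subset sums are distinct modulo $g$. Then $|I|\le h$, and each $t(a)$ is congruent modulo $g$ to a combination of $I$ with coefficients in $\{-1,0,1\}$.

Choose the integer $N'\in(F_{\mathbf S},F_{\mathbf S}+g]$ congruent to $N-h\sum_{b\in I}b$ modulo $g$. Lemma 6 gives $N'=x_gg+\sum_{a\in J}x_aa$ with $|J|\le h$. Hence $\sum_{a\in J}t(a)\equiv\sum_{b\in I}c_bb\pmod g$ for integers $|c_b|\le h$. There is a closed sequence at $Q$ of length

$$\ell=\sum_{a\in J}\bigl(t(a)+x_aa\bigr)+\sum_{b\in I}(h-c_b)b.$$

By construction $\ell\equiv N\pmod g$, and $\ell\le F_{\mathbf S}+g+(2h^2+h)M<N+g$. So $\ell\le N$, and adding copies of the loop of length $g$ gives length exactly $N$.

Now let $u$ satisfy the stated bound, and let $X,Y\in\mathbf S$. Shortest paths from $X$ to $Q$ and from $Q$ to $Y$ have total length at most $M$, so a closed sequence at $Q$ extends them to length $u$. Since $len_{Q\to}\le M-1$, there are also sequences of length $u-1$ from $Q$ to every node of $\mathbf S$. These give all bidirected edges. ■

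**Corollary 4** *A strongly connected $n$-node graph with $r\ge2$ distinct loop lengths of gcd 1 has $T\le n^2/(r-1)+C\psi(n)$. This is asymptotically sharp for $r=o(n^2/\psi(n))$.*

**Proof** For positive integers $a_1<\dots<a_r$ with gcd 1, Chen et al. (2026, Lemma 8) prove $F\le a_{r-1}\lceil a_r/(r-1)\rceil-a_r$. As $a_r\le n$, this gives

$$F<n^2/(r-1),\tag{6}$$

an inequality that also follows from Dixmier (1990). Theorem 1 yields the upper bound.

For sharpness, take a path $X_0\to\dots\to X_{n-1}$ with edges $X_{a-1}\to X_0$ for $n-r+1\le a\le n$. Let $j=\lfloor(n-2)/(r-1)\rfloor$. The integer $j(n-r+1)-1$ exceeds every sum of fewer than $j$ loop lengths, and is less than every sum of at least $j$. So $T>F\ge j(n-r+1)-1$, which is $(1-o(1))\,n^2/(r-1)$ because $r=o(n)$. ■

**Corollary 5** *Under (i), an SCC $\mathbf S$ with at least two nodes has $F_{\mathbf S}<u$ if it is a superclique in $\mathcal G^u$. Otherwise $F_{\mathbf S}>u-C\psi(n)$ and $(|\mathcal L_{\mathbf S}|-1)(u-C\psi(n))<n^2$.*

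**Proof** Every node of $\mathbf S$ has a child in $\mathbf S$. So if all directed edges within $\mathbf S$ are present at rate $u$, they are present at all later rates. Then every integer at least $u$ is in $\Gamma_{\mathbf S}$, and $F_{\mathbf S}<u$.

For the second claim, apply Theorem 1 to the subgraph induced by $\mathbf S$, whose limit is a superclique by Theorem 3. It follows that $\mathbf S$ is a superclique at every rate $u\ge F_{\mathbf S}+C\psi(n)$. This gives the first inequality. Since $|\mathbf S|\ge2$ and $d_{\mathbf S}=1$, we have $|\mathcal L_{\mathbf S}|\ge2$, and (6) gives the second. ■
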